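\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\setlist[enumerate]{leftmargin=*,itemsep=2pt,topsep=3pt,label=\textup{(\alph*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\opt}{opt}

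\title{\bf Near-Tight Lower Bounds for Stochastic Minimax Optimization with Several Followers:\\ Iterated Lifting and Fibonacci Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonconvex leader minimizes the value of an $L$-smooth zero-sum game in which $k$ followers move in turn. Each follower faces a $\mu$-strongly convex or $\mu$-strongly concave problem once the later followers have responded. A single maximizing follower gives nonconvex-strongly-concave minimax optimization, where the quadratic lift of Zhang, Wu and Yang yields the optimal powers of $\kappa=L/\mu$ in the stochastic gradient complexity of finding an $\eps$-stationary point. We find the optimal powers for every fixed $k$ and every order of play. If the followers alternate, $\kappa$ is large and $\eps$ is small, every randomized algorithm needs
$\Omega(\kappa^{F_{k+1}+F_{k+3}-3}L\Delta\sigma^2\eps^{-4})$ calls under bounded variance and
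$\Omega(\kappa^{3(F_{k+3}-2)/2}L\Delta\sigma\eps^{-3})$ calls under averaged smoothness.
Here $F_n$ is the $n$th Fibonacci number, $\Delta$ is the initial gap and $\sigma^2$ is the variance. The bounded-variance factor $\kappa$ is thus the first term of the sequence $\kappa,\kappa^4,\kappa^8,\kappa^{15},\dots$. For other orders of play, the exponents are read from the Calkin--Wilf tree. The hard instances iterate the quadratic lift, using inner followers to supply curvature that smoothness forbids the objective to contain. For twice continuously differentiable objectives with a bounded initial gradient, we give algorithms that attain both bounds up to logarithmic factors at small $\eps$. Under averaged smoothness they use two evaluations per sample.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the sequential zero-sum problem
\begin{equation}\label{eq:problem}
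 \min_x\Phi(x),\qquad
 \Phi(x):=\opt_{y_k}\cdots\opt_{y_2}\opt_{y_1}f(y_1,\dots,y_k,x),
\end{equation}
in which each $\opt$ is an unconstrained minimum or maximum. The gradient of $f$ is $L$-Lipschitz. After the inner variables have been optimized out, each follower $y_j$ minimizes a $\mu$-strongly convex function or maximizes a $\mu$-strongly concave one. Stagewise definiteness of this kind underlies the Riccati recursion for dynamic games and robust control \citep{basar}, and it is also assumed in trilevel optimization \citep{giovannelli}. The task is to find $\hat x$ with $\norm{\nabla\Phi(\hat x)}\le\eps$ from stochastic gradients of $f$. We write $\kappa=L/\mu$.

With one maximizing follower, \eqref{eq:problem} is the nonconvex-strongly-concave (NC-SC) problem. \citet{source} proved the lower bound $\Omega(\kappa\eps^{-4})$ under bounded variance (BV) and $\Omega(\kappa^{3/2}\eps^{-3})$ under averaged smoothness (AS). Their tool is a quadratic lift, which hands a hard minimization instance to a follower who moves $\sqrt\kappa$ times faster than the leader. Known algorithms attain both rates \citep{sapd,spde}, so the lift cannot give more with one follower.

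The value function produced by the lift is again a hard minimization instance, so it can be lifted once more. Plain repetition gains a factor $\kappa$ per follower in the BV setting. In the other direction, eliminating one follower can raise a smoothness constant from $L$ to about $L^2/\mu$, and repeating this estimate only gives $\Lip(\nabla\Phi)=O(\kappa^{2^k-1}L)$. This leads to the following question.
\begin{quote}
\textit{How far can repeated lifting raise the power of $\kappa$, and can any other construction go further?}
\end{quote}

\paragraph{Contributions.}
We answer the question for every fixed $k$. Start from the pair $(1,1)$ and read the followers from the inside out. A minimizer replaces $(\alpha,\beta)$ by $(\alpha+\beta,\beta)$, and a maximizer replaces it by $(\alpha,\alpha+\beta)$. From the final pair, define
\begin{equation}\label{eq:mM}
 m=\kappa^{\min\{\alpha,\beta\}-1},\qquad M=\kappa^{\max\{\alpha,\beta\}-1}.
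\end{equation}
Let $\Delta$ bound the initial gap of $\Phi$ and let $\sigma^2$ bound the oracle variance.

First, for large $\kappa$ and small $\eps$, all randomized algorithms obey the lower bounds
\begin{equation}\label{eq:intro}
 \Omega\!\left(m^2M\,\frac{L\Delta\sigma^2}{\eps^4}\right)\quad\text{(BV)},\qquad
 \Omega\!\left((mM)^{3/2}\frac{L\Delta\sigma}{\eps^3}\right)\quad\text{(AS)}.
\end{equation}
Second, zero-respecting algorithms need $\Omega(m\sqrt M L\Delta\eps^{-2})$ calls even when gradients are exact. Theorems~\ref{thm:bv} and~\ref{thm:as} give the precise statements.

Third, for small $\eps$ these bounds are attained up to logarithmic factors (Theorem~\ref{thm:upper}). The upper bounds assume $f\in C^2$ and $\norm{\nabla f(0)}^2\le L\Delta$, which our hard instances satisfy. In the AS setting they evaluate each sample at two points. All constants may depend on $k$.

Table~\ref{tab:rates} lists examples. Its first row recovers the known NC-SC rates. The other rows show how much the order of play matters: the exponents grow linearly in $k$ when all followers are on one side, and like a power of the golden ratio when they alternate.

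\begin{table}[t]
\centering
\caption{Optimal Dependence on $\kappa$ and $\eps$}\label{tab:rates}
\smallskip\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Followers}&\textbf{BV}&\textbf{AS}&\textbf{Exact gradients}\\
\midrule
one maximizer (known)&$\kappa\,\eps^{-4}$&$\kappa^{3/2}\eps^{-3}$&$\kappa^{1/2}\eps^{-2}$\\
\midrule
$k$, all on one side&$\kappa^k\eps^{-4}$&$\kappa^{3k/2}\eps^{-3}$&$\kappa^{k/2}\eps^{-2}$\\
2, alternating&$\kappa^4\eps^{-4}$&$\kappa^{9/2}\eps^{-3}$&$\kappa^{2}\eps^{-2}$\\
3, alternating&$\kappa^8\eps^{-4}$&$\kappa^{9}\eps^{-3}$&$\kappa^{4}\eps^{-2}$\\
4, alternating&$\kappa^{15}\eps^{-4}$&$\kappa^{33/2}\eps^{-3}$&$\kappa^{15/2}\eps^{-2}$\\
$k$, alternating&$\kappa^{F_{k+1}+F_{k+3}-3}\eps^{-4}$&$\kappa^{3(F_{k+3}-2)/2}\eps^{-3}$&$\kappa^{(F_{k+1}+F_{k+3}-3)/2}\eps^{-2}$\\
any order&$m^2M\eps^{-4}$&$(mM)^{3/2}\eps^{-3}$&$m\sqrt M\eps^{-2}$\\
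\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{.95\linewidth}\footnotesize
\textbf{Note:} Entries are leading terms for fixed $k$, large $\kappa$ and small $\eps$, up to logarithms, with $F_1=F_2=1$. The last column is for zero-respecting algorithms. For the lower bounds in the first row, see \citet{source}, \citet{zhou}, \citet{li} and \citet{zhang21}.
\end{minipage}
\end{table}

Two followers already show why plain repetition is not optimal. A lift with speed $\gamma$ uses the coupling $\norm{y-\gamma x}^2/(2\kappa)$. Its curvature in $x$ is $\gamma^2/\kappa$, so $O(1)$-smoothness forces $\gamma=O(\sqrt\kappa)$. Now consider
\begin{equation}\label{eq:example}
 \max_y\,\min_{z,z'}\;H(z)+\frac{\norm{z-\sqrt\kappa\,y}^2-\norm{y-\kappa x}^2+\norm{z'-\kappa x}^2}{2\kappa}.
\end{equation}
The last square vanishes once $z'$ is optimized, so it does not affect the value. Its role is to cancel the term $-\kappa\norm x^2/2$ in the middle square. The quadratic part of \eqref{eq:example} is therefore $O(1)$-smooth, although the outer lift runs at speed $\kappa$. The variable $z$ moves $\kappa^{3/2}$ times faster than $x$, and the BV bound becomes $\kappa^4\eps^{-4}$. With more followers the cancelling terms are themselves built from inner followers, which produces the Fibonacci recursion.

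\section{Related Literature}\label{sec:related}
\paragraph{Lower Bounds with One Follower.}
\citet{li} and \citet{zhang21} obtained the exact-gradient bound $\Omega(\sqrt\kappa\eps^{-2})$. The former place a dual path between consecutive primal coordinates, and Appendix~\ref{app:exact} applies that idea recursively. The linear BV dependence on $\kappa$ was found independently by \citet{source} and \citet{zhou}. \citet{wu} extended it to all randomized algorithms. They also showed that the complexity is infinite unless the initial dual point is controlled, which is why we bound $\norm{\nabla f(0)}$. The single lift, its stationarity transfer and the way it is calibrated are due to \citet{source}. Our addition is the mechanism that lets later lifts run faster than $\sqrt\kappa$.

\paragraph{Algorithms with One Follower.}
SAPD+ \citep{sapd} attains the BV rate and VR-SPDE \citep{spde} attains the AS rate, both for Moreau-envelope stationarity. The BV method of \citet{wu} is the closest to ours. It combines a proximal outer loop, multilevel Monte Carlo estimation \citep{giles,asi}, acceleration that tolerates bias, and one accurate final solve. We nest these ingredients and add the recursive estimator of \citet{fang} in the AS setting. The new step is a change of variables under which nesting loses no power of $\kappa$. It mixes inf- and sup-convolutions, in the spirit of \citet{lasry}.

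\paragraph{Bilevel and Multilevel Optimization.}
Condition-number lower bounds for bilevel problems appear in \citet{chen} and \citet{gu}; the latter also use a compensating term to leave a value function unchanged. Gradient methods with three or more levels are analyzed by \citet{sato}, \citet{giovannelli} and \citet{wangma}. In this literature the players have different objectives, and bounds on higher derivatives are typically imposed. Problem \eqref{eq:problem} has one objective and only a Lipschitz gradient, so the results are not directly comparable. We know of no published work that determines the power of $\kappa$ for \eqref{eq:problem} with alternating followers.

\section{Problem Setup and Oracle Complexity}\label{sec:setup}
Norms are Euclidean, and $\gap(\varphi):=\varphi(0)-\inf\varphi$. We set $y_{k+1}=x$ and $z=(y_1,\dots,y_{k+1})$. The index $j$ is the \emph{level} of the block $y_j$, and $y_{>j}$ collects the blocks of higher level. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on $k$.

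\paragraph{Function class.}
An \emph{order of play} is a vector $s\in\{\pm1\}^k$. Follower $j$ minimizes if $s_j=1$ and maximizes if $s_j=-1$. The value functions are
\[
 V_0=f,\qquad V_j(y_{>j})=\opt_{y_j}V_{j-1}(y_j,y_{>j}),\qquad \Phi=V_k .
\]
The class $\mathcal F_s(L,\mu,\Delta)$ consists of the $C^2$ functions $f$, with blocks of any finite dimensions, such that
\begin{align}
 &\Lip(\nabla f)\le L,\qquad \gap(\Phi)\le\Delta,\qquad\norm{\nabla f(0)}^2\le L\Delta,\label{eq:class}\\
 &s_jV_{j-1}(\cdot,y_{>j})\text{ is $\mu$-strongly convex for all $j\le k$ and all $y_{>j}$.}\label{eq:stage}
\end{align}
Condition \eqref{eq:stage} makes each best response unique. By the implicit function theorem, each $V_j$ is $C^2$. Its gradient is the partial gradient of $V_{j-1}$ at the best response, and its Hessian is the corresponding Schur complement.

\paragraph{Oracle class.}
We use the oracles of \citet{source}. The class $\mathcal I_{\rm BV}$ contains the pairs $(f,G)$ with $f\in\mathcal F_s(L,\mu,\Delta)$ and
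\[
 \E\,G(z;\xi)=\nabla f(z),\qquad\E\norm{G(z;\xi)-\nabla f(z)}^2\le\sigma^2\qquad\text{for all }z.
\]
The subclass $\mathcal I_{\rm AS}$ also requires $\E\norm{G(z;\xi)-G(z';\xi)}^2\le L^2\norm{z-z'}^2$ for all $z,z'$. In both settings $\kappa=L/\mu$.

\subsection{Algorithm Class and Complexity}
In each round an algorithm chooses at most $K$ points and receives $G$ at these points, evaluated with one fresh hidden seed. Each returned vector is one call. A \emph{randomized} algorithm may choose its queries and output in any measurable way. It is \emph{zero-respecting} if every nonzero coordinate of a query, or of the output, was nonzero in an earlier response.

Let $\mathcal C^{(K)}_{\rm rand}(\mathcal I)$ be the least number of calls with which some randomized algorithm achieves $\norm{\nabla\Phi(\hat x)}\le\eps$ with probability at least $2/3$ on every instance in $\mathcal I$. Restricting to zero-respecting algorithms defines $\mathcal C^{(K)}_{\rm zr}(\mathcal I)\ge\mathcal C^{(K)}_{\rm rand}(\mathcal I)$. By Markov's inequality, our lower bounds also hold, with other constants, for the targets $\E\norm{\nabla\Phi(\hat x)}\le\eps$ and $\E\norm{\nabla\Phi(\hat x)}^2\le\eps^2$.

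Replacing $f(z)$ by $f(\rho z)$ multiplies $L,\mu$ by $\rho^2$ and $\sigma,\eps$ by $\rho$. It preserves $\kappa$, $L\Delta/\eps^2$ and $\sigma/\eps$. In the proofs we may therefore fix $L$ at any convenient value.

\subsection{Curvature Scales}
For a base $t\ge2$, let $A_0=B_0=1$ and
\begin{equation}\label{eq:AB}
 (A_j,B_j)=\begin{cases}(tA_{j-1}B_{j-1},\,B_{j-1}),&s_j=1,\\(A_{j-1},\,tA_{j-1}B_{j-1}),&s_j=-1.\end{cases}
\end{equation}
Put $m_j=\min\{A_j,B_j\}$ and $M_j=\max\{A_j,B_j\}$. All four sequences are nondecreasing, and
\begin{equation}\label{eq:ids}
 M_j=t\,m_{j-1}M_{j-1},\qquad s_jm_j\in\{-A_{j-1},B_{j-1}\},\qquad\prod_{i=1}^j t\,m_i=m_jM_j .
\end{equation}
For $t=\kappa$, the numbers $m_k$ and $M_k$ are the $m$ and $M$ of \eqref{eq:mM}. For any $t\asymp\kappa$ they agree with $m$ and $M$ up to constants.

The recursion for the exponents generates the tree of \citet{calkin}. Hence every coprime pair $(\alpha,\beta)\ne(1,1)$ belongs to exactly one order of play. Alternation gives the pair $\{F_{k+1},F_{k+2}\}$, and by induction no other order has a larger minimum or maximum.

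\subsection{Hard Instance Construction}\label{sec:construction}
The interval $[-A_j,B_j]$ is the range of curvatures that $j$ followers can produce from an $O(1)$-smooth objective. The following definition makes this precise.

\begin{definition}[Gadget]
A \emph{depth-$j$ gadget} is a quadratic form whose scalar variables are divided into \emph{ports} and \emph{private variables}. Each private variable has a level in $\{1,\dots,j\}$, and levels may be empty. We require \eqref{eq:stage} to hold with modulus $1/t$ at levels $1,\dots,j$. The \emph{value} of the gadget is the form in the ports that remains after these levels are optimized. Its \emph{size} is the operator norm of its Hessian.
\end{definition}

\begin{lemma}[Curvature Gadget]\label{lem:gadget}
For each $j\le k$ and $\lambda\in[-A_j,B_j]$, some depth-$j$ gadget of size $O(1)$ has a single port $a$ and value $\lambda a^2/2$.
\end{lemma}

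Let $H:\R^d\to\R$, let $y_1,\dots,y_{k+1}\in\R^d$, and set
\[
 \gamma_j=\sqrt{t\,m_j},\qquad\Gamma=\gamma_1\cdots\gamma_k=\sqrt{m_kM_k}.
\]
By \eqref{eq:ids}, Lemma~\ref{lem:gadget} provides a gadget of depth $j-1$ with $\lambda=s_jm_j$. Let $Q_j$ be the sum of $d$ copies of it, whose ports receive the coordinates of $y_{j+1}-y_j/\gamma_j$. Its private variables are appended to the blocks of their levels. The value of $Q_j$ is $s_j\norm{y_j-\gamma_jy_{j+1}}^2/(2t)$. The \emph{iterated lift} of $H$ is
\begin{equation}\label{eq:lift}
 f_H=H(y_1)+Q_1+\dots+Q_k ,
\end{equation}
and $\Phi_H$ denotes its final value function.

\begin{proposition}[Iterated Lift]\label{prop:lift}
Let $H\in C^2$ satisfy $\Lip(\nabla H)\le h\le2^{-k}/M_k$. The form $\sum_jQ_j$ has size $O(1)$, and $f_H$ satisfies \eqref{eq:stage} with modulus $1/(2t)$. Moreover,
\begin{equation}\label{eq:transfer}
 \gap(\Phi_H)\le2^k\gap(H),\qquad
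 \norm{\nabla\Phi_H(x)}\ge(2/3)^k\,\Gamma\,\norm{\nabla H(\Gamma x)}\quad\text{for all }x.
\end{equation}
\end{proposition}

\begin{remark}
For one maximizer, $\gamma_1=\sqrt t$ and \eqref{eq:lift} is the lift of \citet{source}. As in their construction, the quadratic part does not depend on $H$. One call to an oracle for $H$ therefore simulates one call for $f_H$, and an output $\hat x$ is converted to $\Gamma\hat x$ at no cost.
\end{remark}

\paragraph{Choice of $H$.}
We rescale the randomly rotated instance of \citet{arjevani}. The next lemma collects the properties proved in their Section~4. The output is treated as one extra query, and their numerical constants are merged into $\ell$.

\begin{lemma}[\citealp{arjevani}]\label{lem:base}
There is a universal constant $\ell\ge1$ with the following property. For all integers $T\ge16$ and $K\ge1$ and all $p\in(0,1]$, there are a dimension $d$ and a distribution over pairs $(U,g)$, where $U\in C^2(\R^d)$ and $g$ is an unbiased estimator of $\nabla U$, such that
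\begin{gather*}
 \gap(U)\le\ell T,\qquad\Lip(\nabla U)\le\ell,\qquad\E\norm{g(u;\xi)-\nabla U(u)}^2\le\ell^2(1-p)/p,\\
 \E\norm{g(u;\xi)-g(u';\xi)}^2\le(\ell^2/p)\norm{u-u'}^2 .
\end{gather*}
Any randomized algorithm that uses at most $T/(4p)$ rounds of $K$ queries returns, with probability at least $3/4$, a point $u$ with $\norm{\nabla U(u)}\ge1/2$.
\end{lemma}

\section{The Bounded Variance Lower Bound}\label{sec:bv}
With $m$ and $M$ as in \eqref{eq:mM}, define the noise factors
\[
 S_{\rm BV}=\frac{mM\sigma^2}{\eps^2},\qquad
 S_{\rm AS}=\min\left\{\frac{mM\sigma^2}{\eps^2},\ \frac{m^{1/2}M^{3/2}\sigma}{\eps}\right\}.
\]

\begin{theorem}[Bounded Variance]\label{thm:bv}
For each $k\ge1$ there are $c,c_0,\kappa_0>0$ such that, for every order of play $s\in\{\pm1\}^k$ and all $\kappa\ge\kappa_0$, $\sigma\ge0$ and $0<\eps^2\le c_0L\Delta$,
\[
 \mathcal C^{(1)}_{\rm rand}(\mathcal I_{\rm BV})\ge c\,\frac{mL\Delta}{\eps^2}\,(1+S_{\rm BV}),\qquad
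 \mathcal C^{(1)}_{\rm zr}(\mathcal I_{\rm BV})\ge c\,\frac{mL\Delta}{\eps^2}\,\bigl(\sqrt M+S_{\rm BV}\bigr).
\]
\end{theorem}

\paragraph{Proof Sketch.}
Take $L\asymp1$ and $t\asymp\kappa$. By \eqref{eq:transfer}, it suffices for $H$ to have gradients of order $q=\eps/\sqrt{mM}$. Its curvature may be as large as $h\asymp1/M$. The gap then pays for a chain of length $T\asymp\Delta h/q^2\asymp m\Delta/\eps^2$. Noise of variance $\sigma^2$ hides each link for about $\sigma^2/q^2=S_{\rm BV}$ rounds. Appendix~\ref{app:stoch} gives the details.

The term $\sqrt M$ comes from a second instance, which has exact gradients. Its consecutive leader coordinates interact only through a gadget that takes $\Omega(\sqrt M)$ rounds to cross (Appendix~\ref{app:exact}).

\paragraph{Comparison with Existing Results.}
For one follower $m=1$, so the lift of \citet{source} weakens the signal but does not lengthen the chain. Once the followers include both a minimizer and a maximizer, $m\ge\kappa$ and both effects occur. The chain is $m$ times longer, and each link is $mM$ times harder to detect.

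\section{The Averaged-Smooth Lower Bound}\label{sec:as}
\begin{theorem}[Averaged Smoothness]\label{thm:as}
For each $k\ge1$ there are $c,c_0,\kappa_0>0$ such that, for every order of play $s\in\{\pm1\}^k$ and all $K\ge1$, $\kappa\ge\kappa_0$, $\sigma\ge0$ and $\eps>0$ with $\eps^2+\eps\sigma\le c_0L\Delta$,
\[
 \mathcal C^{(K)}_{\rm rand}(\mathcal I_{\rm AS})\ge c\,\frac{mL\Delta}{\eps^2}\,(1+S_{\rm AS}),\qquad
 \mathcal C^{(K)}_{\rm zr}(\mathcal I_{\rm AS})\ge c\,\frac{mL\Delta}{\eps^2}\,\bigl(\sqrt M+S_{\rm AS}\bigr).
\]
\end{theorem}

\paragraph{Proof Sketch.}
If each link is revealed with probability $p$, the oracle for $H$ has averaged-smoothness constant $h/\sqrt p$. We therefore lower the curvature to $h\asymp\min\{1/M,\sqrt p\}$ and keep the other choices. The second term of this minimum is the smaller one when $\sigma/\eps$ exceeds about $\sqrt{M/m}$. In that range the theorem gives the $\eps^{-3}$ bound in \eqref{eq:intro}.

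\section{Matching Upper Bounds}\label{sec:upper}
We now show that no construction improves on the iterated lift by a power of $\kappa$. The notation $\Ot$ hides a factor $C\log^C(2\kappa L\Delta/\eps^2)$, where $C$ depends only on $k$.

\begin{theorem}[Upper Bounds]\label{thm:upper}
For every order of play and all $\kappa\ge2$, $\sigma\ge0$ and $0<\eps^2\le L\Delta$,
\begin{align*}
 \mathcal C^{(1)}_{\rm zr}(\mathcal I_{\rm BV})&=\Ot\!\left(\frac{mL\Delta}{\eps^2}\bigl(\sqrt M+S_{\rm BV}\bigr)+\frac{mM^3\sigma^2}{\eps^2}\right),\\
 \mathcal C^{(2)}_{\rm zr}(\mathcal I_{\rm AS})&=\Ot\!\left(\frac{mL\Delta}{\eps^2}\bigl(\sqrt M+S_{\rm AS}\bigr)+\frac{mM^3\sigma^2}{\eps^2}\right).
\end{align*}
\end{theorem}

Under the hypothesis of the next corollary, the last term in each line is at most the first. The three theorems therefore combine as follows.

\begin{corollary}[Optimal Rates]\label{cor:tight}
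Fix $k$. Let $\kappa\ge\kappa_0$ and $\eps^2+\eps\sigma\le c_0L\Delta/M^2$, where $\kappa_0\ge2$ and $c_0\le1$ work in Theorems~\ref{thm:bv} and~\ref{thm:as}. Up to logarithmic factors, $\mathcal C^{(1)}_{\rm zr}(\mathcal I_{\rm BV})$ and $\mathcal C^{(2)}_{\rm zr}(\mathcal I_{\rm AS})$ equal
\[
 \frac{mL\Delta}{\eps^2}\bigl(\sqrt M+S_{\rm BV}\bigr)\qquad\text{and}\qquad\frac{mL\Delta}{\eps^2}\bigl(\sqrt M+S_{\rm AS}\bigr),
\]
respectively. If also $\sigma\ge\eps$, the noise factors dominate $\sqrt M$, and the same rates are optimal among all randomized algorithms.
\end{corollary}

\paragraph{Proof Sketch of Theorem~\ref{thm:upper}.}
For $L=1$ and $t=8\kappa$, the Hessian of $V_j$ lies between $-A_jI$ and $B_jI$ (Lemma~\ref{lem:curv}). This is a converse to Lemma~\ref{lem:gadget}. Nesting gradient methods directly on the $V_j$ would pay for the larger of the two numbers at every level.

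We instead smooth each block from the side on which the curvature bound is smaller. This is an inf-convolution for some blocks and a sup-convolution for the others. After rescaling, the result is an equivalent game in which every value function is $1$-smooth and follower $j$ has condition number at most $M_j/M_{j-1}$ (Proposition~\ref{prop:balance}). These ratios multiply to $M_k\asymp M$. Nested acceleration then estimates the leader's gradient to accuracy $\delta$ with $\Ot(\sqrt M+M\sigma^2/\delta^2)$ calls. The leader needs $\delta\asymp\eps/\sqrt m$ and takes $O(\Delta/\delta^2)$ steps. Appendices~\ref{app:balance} and~\ref{app:upper} contain the proof.

\section{Conclusion and Future Work}
The NC-SC rates $\kappa\eps^{-4}$ and $\kappa^{3/2}\eps^{-3}$ are the first members of a family indexed by the order of play. Iterating the quadratic lift, with inner followers supplying the curvature of outer lifts, yields every member of this family as a lower bound. For fixed $k$ and small $\eps$, the bounds are optimal up to logarithms.

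We have not determined three things. The exact-gradient term is proved only for zero-respecting algorithms. The additive term $mM^3\sigma^2/\eps^2$ in Theorem~\ref{thm:upper} is not optimized; for one maximizer, \citet{wu} show that its correct order is $\kappa^2\sigma^2/\eps^2$. Finally, our constants and powers of logarithms depend on $k$, so the bounds need not match when $k$ grows with $\kappa$.

\appendix
\section{Gadgets and proof of the iterated lift}\label{app:lift}
\subsection{Two rules for combining gadgets}
\emph{Substitution.} Suppose that one summand of an objective is a depth-$j$ gadget. Suppose that its private variables occur in no other summand, and that its ports receive linear functions of variables of level above $j$. At each level $i\le j$, the optimization then separates into the gadget's own problem and a problem in the remaining variables. So the gadget may be replaced by its value, both when computing the final value function and when checking \eqref{eq:stage} with a modulus at most $1/t$.

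\emph{Size.} Suppose that gadgets of size $O(1)$ are added, that their ports are fed through linear maps of norm $O(1)$, and that each variable occurs in $O(1)$ summands. Then the sum has size $O(1)$. Indeed, the absolute value of each summand is at most a constant times the squared norm of the variables in it.

\subsection{Proof of Lemma~\ref{lem:gadget}}
At depth $0$, take $\lambda a^2/2$ itself. Assume the lemma at depth $j$, and choose a sign $\varsigma$ with $\varsigma M_j\in[-A_j,B_j]$. Both $m_j$ and $-m_j$ also lie in this interval. Hence
\begin{equation}\label{eq:Pi}
 \Pi(a,v):=\frac{\varsigma M_j}2\Bigl(a+\sqrt{m_j/M_j}\,v\Bigr)^2-\frac{\varsigma m_j}2v^2
 =\frac{\varsigma M_j}2a^2+\varsigma\sqrt{m_jM_j}\,av
\end{equation}
is the value of a depth-$j$ gadget of size $O(1)$. Add $s_{j+1}v^2/(2t)$ and make $v$ private at level $j+1$. This gives a gadget of depth $j+1$ with value
\[
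 \tfrac12\bigl(\varsigma M_j-s_{j+1}M_{j+1}\bigr)a^2 .
\]
Since $M_{j+1}\ge2M_j$, the bracket has sign $-s_{j+1}$ and absolute value at least $M_{j+1}/2$. Multiplying the port by a number in $[0,\sqrt2]$ produces every $\lambda$ of that sign with $|\lambda|\le M_{j+1}$. By \eqref{eq:AB}, the required values of the other sign are already available at depth $j$. \qed

\subsection{Proof of Proposition~\ref{prop:lift}}
The size rule bounds $\sum_jQ_j$. By substitution, it remains to study
\[
 \varphi_0=H,\qquad\varphi_j(a)=\opt_v\Bigl\{\varphi_{j-1}(v)+\frac{s_j}{2t}\norm{v-\gamma_ja}^2\Bigr\},\qquad\Phi_H=\varphi_k .
\]

\noindent\textit{Strong convexity and concavity.}
Let $h_j=2^jm_jM_jh$. Then $th_{j-1}=2^{j-1}M_jh\le1/2$ for $j\le k$. We show by induction that $\Lip(\nabla\varphi_j)\le h_j$. Given the bound for $j-1$, the problem defining $\varphi_j$ has modulus at least $1/t-h_{j-1}\ge1/(2t)$, as \eqref{eq:stage} requires. Its solution $v$ satisfies
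\begin{equation}\label{eq:foc}
 \gamma_ja=v+s_jt\,\nabla\varphi_{j-1}(v),\qquad\nabla\varphi_j(a)=\gamma_j\nabla\varphi_{j-1}(v).
\end{equation}
The first identity makes $v$ a $2\gamma_j$-Lipschitz function of $a$. The second then gives $\Lip(\nabla\varphi_j)\le2\gamma_j^2h_{j-1}=h_j$.

\medskip\noindent\textit{Stationarity transfer.}
By \eqref{eq:foc},
\[
 \norm{\nabla\varphi_{j-1}(\gamma_ja)}\le(1+th_{j-1})\norm{\nabla\varphi_{j-1}(v)}\le\frac3{2\gamma_j}\norm{\nabla\varphi_j(a)} .
\]
Applying this for $j=k,\dots,1$ proves the second part of \eqref{eq:transfer}.

\medskip\noindent\textit{Gap.}
If $s_j=1$, then $\varphi_j(0)\le\varphi_{j-1}(0)$ and $\varphi_j\ge\inf\varphi_{j-1}$. If $s_j=-1$, the choice $v=\gamma_ja$ again gives $\varphi_j\ge\inf\varphi_{j-1}$. Smoothness gives
\[
 \varphi_j(0)-\varphi_{j-1}(0)\le\max_v\Bigl\{\ip{\nabla\varphi_{j-1}(0)}v-\frac{\norm v^2}{4t}\Bigr\}
 =t\norm{\nabla\varphi_{j-1}(0)}^2\le2th_{j-1}\gap(\varphi_{j-1}).
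\]
In both cases $\gap(\varphi_j)\le2\gap(\varphi_{j-1})$. \qed

\section{The randomized bounds in Theorems~\ref{thm:bv} and~\ref{thm:as}}\label{app:stoch}
The quadratic parts of the instances in this appendix and the next have size $O(1)$, uniformly in $t\ge2$. Fix a constant $L$, depending only on $k$, that exceeds these sizes by at least $1$. Set $t=\kappa/(2L)$ and $\kappa_0=4L$. Then $t\ge2$, $\mu=1/(2t)$, $m_k\asymp m$ and $M_k\asymp M$.

Choose
\begin{gather*}
 q=\frac{4(3/2)^k\eps}\Gamma,\qquad p=\min\Bigl\{1,\frac{\ell^2q^2}{\sigma^2}\Bigr\},\\
 h=\begin{cases}2^{-k}/M_k&\text{(BV)},\\\min\{2^{-k}/M_k,\sqrt p\}&\text{(AS)},\end{cases}
 \qquad T=\Bigl\lfloor\frac{\Delta h}{2^k\ell^2q^2}\Bigr\rfloor,
\end{gather*}
with $p=1$ if $\sigma=0$.

\paragraph{Chain length.}
In the BV case $\Delta h/q^2\asymp m\Delta/\eps^2$. In the AS case,
\[
 \Delta h/q^2\asymp\min\{m\Delta/\eps^2,\ \Delta/q^2,\ \Delta/(q\sigma)\}.
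\]
Since $q=O(\eps)$, the accuracy hypotheses give $T\ge16$ when $c_0$ is small. In particular $T\asymp\Delta h/q^2$.

\paragraph{Class membership.}
Draw $(U,g)$ from Lemma~\ref{lem:base} and set
\[
 H(y)=\frac{\ell q^2}h\,U\Bigl(\frac{hy}{\ell q}\Bigr),\qquad g_H(y;\xi)=q\,g\Bigl(\frac{hy}{\ell q};\xi\Bigr).
\]
The oracle for $f_H$ adds $g_H(y_1;\xi)$, in the coordinates of $y_1$, to the exact gradient of $\sum_jQ_j$. We have $\Lip(\nabla H)\le h\le1$ and $\gap(H)\le\ell^2q^2T/h\le2^{-k}\Delta$. Also
\[
 \norm{\nabla f_H(0)}^2=\norm{\nabla H(0)}^2\le2h\gap(H)\le\Delta .
\]
Proposition~\ref{prop:lift} now gives $f_H\in\mathcal F_s(L,\mu,\Delta)$. The variance is at most $\ell^2q^2(1-p)/p\le\sigma^2$. In the AS case, $g_H$ has averaged-smoothness constant at most $h/\sqrt p\le1$. By Minkowski's inequality the full oracle has constant at most $L$.

\paragraph{Query lower bound.}
An algorithm for $f_H$ with output $\hat x$ defines an algorithm for $U$ with the same number of rounds and output $h\Gamma\hat x/(\ell q)$. Suppose that it makes at most $T/(4p)$ calls, and hence uses at most that many rounds. By Lemma~\ref{lem:base} and \eqref{eq:transfer}, with probability at least $3/4$,
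\[
 \norm{\nabla\Phi_H(\hat x)}\ge(2/3)^k\Gamma q/2=2\eps .
\]
So the algorithm fails with probability more than $1/3$ on some instance. Finally, $1/p\asymp1+S_{\rm BV}$, and
\[
 \frac Tp\asymp\frac{m\Delta}{\eps^2}\cdot\frac1p\quad\text{(BV)},\qquad
 \frac Tp\asymp\frac{m\Delta}{\eps^2}\min\Bigl\{\frac1p,\frac M{\sqrt p}\Bigr\}\quad\text{(AS)}.
\]
The last minimum is $\Omega(1+S_{\rm AS})$. This proves the bounds on $\mathcal C_{\rm rand}$. \qed

\section{The zero-respecting bounds in Theorems~\ref{thm:bv} and~\ref{thm:as}}\label{app:exact}
We keep the values of $L$ and $t$ from Appendix~\ref{app:stoch}. An exact oracle is admissible in both settings, and $\mathcal C_{\rm zr}\ge\mathcal C_{\rm rand}$. It therefore suffices to find an exact instance that takes $\Omega(m\sqrt M\Delta/\eps^2)$ rounds.

The \emph{graph} of a quadratic form joins two distinct variables when their Hessian entry is nonzero.

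\begin{lemma}[Delay gadget]\label{lem:delay}
For each $j\le k$, some depth-$j$ gadget of size $O(1)$ has ports $a,b$ and value $m_jab$, and its ports are at distance at least $2^{-j}\sqrt{M_j}$ in its graph.
\end{lemma}
\begin{proof}
At depth $0$, take $ab$. Assume the claim at depth $j$. Write $s=s_{j+1}$ and $n=\lceil\sqrt{tm_j}\rceil$, so that $2\le n\le2\sqrt{tm_j}$. Introduce variables $v_1,\dots,v_n$ of level $j+1$ and the form
\[
 Q(v)=\frac{m_j}2\sum_{i<n}(v_i-v_{i+1})^2+\frac{\norm v^2}{2t}.
\]
We realize $sQ$ as follows. Each product $-sm_jv_iv_{i+1}$ uses a depth-$j$ delay gadget. Each square $sm_jv_i^2/2$ uses Lemma~\ref{lem:gadget}. The term $s\norm v^2/(2t)$ is written directly. Now add gadgets with values $\Pi(\theta a,v_1)$ and $\Pi(-s\theta b,v_n)$ from \eqref{eq:Pi}. With $X=(\nabla^2Q)^{-1}$, optimizing $v$ leaves
\begin{equation}\label{eq:delayvalue}
 \theta^2m_jM_jX_{1n}\,ab+\tfrac12\theta^2M_j(\varsigma-sm_jX_{11})(a^2+b^2).
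\end{equation}

Summing rows of the linear system for the first column of $X$ gives
\[
 \sum_lX_{l1}=t,\qquad tm_j(X_{i-1,1}-X_{i1})=\sum_{l\ge i}X_{l1}\quad(2\le i\le n).
\]
If $X_{n1}\le0$, backward induction makes all entries of the column nonpositive, which contradicts the first identity. So the entries are positive and decreasing, and $X_{i-1,1}\le(1+n/(tm_j))X_{i1}$. It follows that
\[
 t/n\le X_{11}\le e^4X_{1n},\qquad m_jX_{1n}\ge e^{-4}/2 .
\]

Choose $\theta^2=m_{j+1}/(m_jM_jX_{1n})$. Since $m_{j+1}\le M_j$, we have $\theta=O(1)$, and the size rule applies. The first term of \eqref{eq:delayvalue} is $m_{j+1}ab$. The coefficient of $a^2+b^2$ is $O(m_{j+1})$. We cancel it with two depth-$(j+1)$ gadgets from Lemma~\ref{lem:gadget}, whose ports receive bounded multiples of $a$ and of $b$.

Every path from $a$ to $b$ crosses all $n-1$ inner delay gadgets. Its length is at least $(n-1)2^{-j}\sqrt{M_j}\ge2^{-j-1}\sqrt{M_{j+1}}$.
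\end{proof}

\begin{lemma}[Inverting the lift]\label{lem:invert}
Let $\varphi\in C^2(\R)$ satisfy $\varphi'(0)=0$ and $|\varphi''|\le4^{-k}m_k$. There is $H\in C^2(\R)$ with $H'(0)=0$ and $|H''|\le2^{-k}/M_k$ such that $\Phi_H'=\varphi'$.
\end{lemma}
\begin{proof}
Starting from $\varphi_k=\varphi$, we construct functions with $\varphi_j'(0)=0$ and $|\varphi_j''|\le2^{-k-j}m_jM_j/M_k$. Given $\varphi_j$, put $v(a)=\gamma_ja-s_jt\varphi_j'(a)/\gamma_j$. Then $v(0)=0$ and $v'\ge\gamma_j(1-|\varphi_j''|/m_j)\ge\gamma_j/2$. So $v$ is a diffeomorphism of $\R$, and we can define $\varphi_{j-1}$ by $\varphi_{j-1}'(v(a))=\varphi_j'(a)/\gamma_j$. This gives $\sup|\varphi_{j-1}''|\le2\sup|\varphi_j''|/\gamma_j^2$, which is the required bound by \eqref{eq:ids}. Both identities in \eqref{eq:foc} hold by construction. Hence $H=\varphi_0$ works.
\end{proof}

We use a variant of the chain of \citet{carmon}. Let
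\[
 \psi(\rho)=2\rho^2-64(\rho-\arctan\rho),\qquad
 \Upsilon(u)=\sum_{i=1}^T\psi(u_i)-u_1-\sum_{i=2}^Tu_{i-1}u_i .
\]
Then $\psi'(\rho)=4\rho-64\rho^2/(1+\rho^2)$ and $|\psi''|\le46$.

\begin{lemma}\label{lem:chain}
We have $\gap(\Upsilon)\le1025T$. If $u_T=0$, then $\norm{\nabla\Upsilon(u)}>1/2$.
\end{lemma}
\begin{proof}
We have $\Upsilon(0)=0$ and $\Upsilon(u)\ge-\frac12+\sum_i(\psi(u_i)-u_i^2)$. Since $\psi(\rho)-\rho^2\ge\rho^2-64|\rho|\ge-1024$, the first claim follows.

With $u_0=1$ and $u_{T+1}=0$, we have $\partial_i\Upsilon=\psi'(u_i)-u_{i-1}-u_{i+1}$. Suppose that $u_T=0$ and that all partial derivatives are at least $-1/2$. If the smallest coordinate $u_i$ is negative, then $-1/2\le4u_i-2u_i$. Thus all coordinates are at least $-1/4$. Now take the first $i$ with $u_i<1$. We have $\psi'\le0$ on $(-\infty,0]$ and $\psi'(\rho)\le4\rho-32\rho^2\le1/8$ on $[0,1]$. Hence $\partial_i\Upsilon\le\frac18-1+\frac14<-\frac12$, a contradiction.
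\end{proof}

\paragraph{The instance.}
Set $\lambda=4^{-k}m_k/46$, $r=2\eps/\lambda$ and $T=\lfloor\lambda\Delta/(4100\eps^2)\rfloor$. For small $c_0$ we have $T\ge2$. Let $f$ be the sum of the following terms, each with its own follower variables:
\begin{enumerate}
\item for each $i$, a one-dimensional iterated lift with value $\lambda r^2\psi(x_i/r)$ up to a constant, from Lemma~\ref{lem:invert};
\item for each $i\ge2$, a depth-$k$ delay gadget whose ports receive $x_{i-1}$ and $-\lambda x_i/m_k$;
\item the linear term $-\lambda rx_1$.
\end{enumerate}
Then $\Phi(x)=\lambda r^2\Upsilon(x/r)$ up to a constant, so $\gap(\Phi)\le\Delta$. The quadratic part of $f$ has size $O(1)$. The copies of $H$ act on distinct variables and add at most $1$ to the smoothness constant. Also $\norm{\nabla f(0)}^2=4\eps^2\le L\Delta$. Condition \eqref{eq:stage} holds because it holds for each summand. Hence $f\in\mathcal F_s(L,\mu,\Delta)$.

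\paragraph{Query lower bound.}
Consider the graph of the quadratic part of $f$. Since $H'(0)=0$, the partial derivative in a variable other than $x_1$ vanishes whenever that variable and its neighbors are zero. After $R$ rounds, a zero-respecting algorithm has therefore revealed only variables within distance $R-1$ of $x_1$. By Lemma~\ref{lem:delay}, $x_T$ is at distance at least $(T-1)2^{-k}\sqrt{M_k}$. If $R$ is at most this number, then $\hat x_T=0$, and Lemma~\ref{lem:chain} gives $\norm{\nabla\Phi(\hat x)}>\lambda r/2=\eps$. Since $T-1\asymp m\Delta/\eps^2$, the proofs of Theorems~\ref{thm:bv} and~\ref{thm:as} are complete. \qed

\section{Balancing the value functions}\label{app:balance}
In the rest of the paper $L=1$, $\mu=1/\kappa$, and the base in \eqref{eq:AB} is $t=8\kappa$. Define
\[
 \kappa_j:=M_j/M_{j-1}=8\kappa\,m_{j-1}.
\]

\begin{lemma}[Curvature of the value functions]\label{lem:curv}
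For $0\le j\le k$, we have $-A_jI\preceq\nabla^2V_j\preceq B_jI$. For $j\ge1$, split $N=\nabla^2V_{j-1}$, at any point, into the blocks $v=y_j$ and $u=y_{>j}$. Then
\begin{equation}\label{eq:cross}
 \norm{N_{uv}b}^2\le\tfrac12M_j\,s_j\ip b{N_{vv}b}\qquad\text{for all }b.
\end{equation}
\end{lemma}
\begin{proof}
The case $j=0$ is smoothness. Assume the Hessian bounds for $j-1$, and write $A=A_{j-1}$ and $B=B_{j-1}$. Negating $f$ reverses all signs and exchanges $A$ and $B$, so we may take $s_j=1$.

Let $\nu=\ip b{N_{vv}b}\ge\norm b^2/\kappa$. The Cauchy--Schwarz inequality for the positive semidefinite forms $N+AI$ and $BI-N$ gives
\[
 \norm{N_{uv}b}^2\le(A+B)\min\{\nu+A\norm b^2,\ B\norm b^2\}\le2M_{j-1}\cdot2\kappa m_{j-1}\nu=\tfrac12M_j\nu .
\]
This is \eqref{eq:cross}. It implies $0\preceq N_{uv}N_{vv}^{-1}N_{vu}\preceq\frac12M_jI$. The Schur complement $\nabla^2V_j$ thus lies between $-(A+M_j/2)I$ and $BI$. Finally, $A+M_j/2\le M_j=A_j$.
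\end{proof}

For $1\le i\le k+1$, choose a sign $\theta_i$ so that $m_{i-1}=A_{i-1}$ if $\theta_i=1$, and $m_{i-1}=B_{i-1}$ if $\theta_i=-1$. Let $\Theta$ and $\Lambda$ be the diagonal matrices that act on block $i$ as $\theta_i$ and $\sqrt{2m_{i-1}}$. We use the same letters for their restrictions to subsets of blocks. Put $\widetilde V_j(w)=V_j(\Lambda^{-1}w)$.

Subscripts $+$ and $-$ select the blocks with $\theta_i=1$ and $\theta_i=-1$. Among the blocks $i>j$, we have $\Lambda^2\succeq2A_jI$ on the former and $\Lambda^2\succeq2B_jI$ on the latter. Lemma~\ref{lem:curv} therefore gives
\begin{equation}\label{eq:quasi}
 (\nabla^2\widetilde V_j)_{++}\succeq-\tfrac12I,\qquad(\nabla^2\widetilde V_j)_{--}\preceq\tfrac12I .
\end{equation}
The mixed blocks cancel in the symmetric part of $\Theta\nabla^2\widetilde V_j$. So $w\mapsto w+\Theta\nabla\widetilde V_j(w)$ is $\frac12$-strongly monotone, and hence a $C^1$ diffeomorphism. Define the \emph{mixed envelope}
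\begin{equation}\label{eq:env}
 P_j(c)=\widetilde V_j(w)+\tfrac12\ip{w-c}{\Theta(w-c)},\qquad\text{where }w+\Theta\nabla\widetilde V_j(w)=c .
\end{equation}
The first expression is stationary in $w$, so $P_j$ is $C^2$ and
\begin{equation}\label{eq:envgrad}
 \nabla P_j(c)=\Theta(c-w)=\nabla\widetilde V_j(w).
\end{equation}

\begin{proposition}[Balanced game]\label{prop:balance}\leavevmode
\begin{enumerate}
\item $\Lip(\nabla P_j)\le1$ for $0\le j\le k$.
\item For $j\ge1$, the function $s_jP_{j-1}$ is $(1/\kappa_j)$-strongly convex in block $j$.
\item For $j\ge1$, $P_j(c_{>j})=\opt_{c_j}P_{j-1}(c_j,c_{>j})$.
\item $\gap(P_k)\le2\Delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $c,c'$ correspond to $w,w'$. Strong monotonicity gives $2\ip{c-c'}{w-w'}\ge\norm{w-w'}^2$. Thus $\norm{(c-c')-(w-w')}\le\norm{c-c'}$, and \eqref{eq:envgrad} applies.

(b) By symmetry take $s_j=1$. Let $d$ be a unit eigenvector of the diagonal block $j$ of $\nabla^2P_{j-1}(c)$, with eigenvalue $\lambda\in[-1,1]$. Split $\widetilde N=\nabla^2\widetilde V_{j-1}(w)$ as in Lemma~\ref{lem:curv}. Let $(b,a)$ be the derivative of $w$ when $c$ moves in the direction $(d,0)$. Put $r=\widetilde N_{uv}b$ and $Y=\widetilde N_{uu}+\Theta$. Differentiating \eqref{eq:envgrad} gives
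\begin{equation}\label{eq:lin}
 b=(1-\theta_j\lambda)d,\qquad\lambda d=\widetilde N_{vv}b+\widetilde N_{vu}a,\qquad Ya=-r .
\end{equation}
By \eqref{eq:quasi}, $Y_{++}\succeq\frac12I$ and $Y_{--}\preceq-\frac12I$, so $Y$ is invertible. If $b=0$, then $a=0$ and $\lambda=0$, which contradicts the first identity. Hence $1-\theta_j\lambda>0$.

The vector $a$ is the saddle point of $a'\mapsto2\ip r{a'}+\ip{a'}{Ya'}$, and the saddle value is $\ip ra$. This function is concave in $a'_-$, so replacing $a_-$ by zero cannot increase it. Therefore
\[
 \ip ra\ge2\ip{r_+}{a_+}+\tfrac12\norm{a_+}^2\ge-2\norm{r_+}^2 .
\]
Let $\nu=\ip b{\widetilde N_{vv}b}$. On the blocks of $r_+$ we have $\Lambda^2\succeq2A_jI=2M_jI$. So \eqref{eq:cross}, applied to $\Lambda^{-1}b$, gives $\norm{r_+}^2\le\nu/4$. Also $\nu\ge\norm b^2/(2\kappa m_{j-1})=4\norm b^2/\kappa_j$. Pairing the middle identity of \eqref{eq:lin} with $b$ yields
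\[
 \lambda(1-\theta_j\lambda)=\nu+\ip ra\ge\nu/2\ge2(1-\theta_j\lambda)^2/\kappa_j .
\]
Thus $\lambda>0$ and $\lambda\ge2(1-\lambda)/\kappa_j$. It follows that $\lambda\ge2/(\kappa_j+2)\ge1/\kappa_j$.

(c) At the optimal $c_j$, block $j$ of \eqref{eq:envgrad} for $P_{j-1}$ vanishes. Hence $w_j=c_j$, and $w_j$ is the best response to $w_{>j}$ for $\widetilde V_{j-1}$. The value and the remaining gradient of $\widetilde V_{j-1}$ at $w$ then equal those of $\widetilde V_j$ at $w_{>j}$. So \eqref{eq:env} for $P_{j-1}$ reduces to \eqref{eq:env} for $P_j$.

(d) If $\theta_{k+1}=1$, then $P_k(c)=\min_w\{\widetilde V_k(w)+\frac12\norm{w-c}^2\}$, whose gap is at most $\Delta$. Otherwise $P_k(c)=\max_w\{\widetilde V_k(w)-\frac12\norm{w-c}^2\}\ge\inf\Phi$. In that case $\nabla^2\widetilde V_k\preceq\frac12I$, which gives $P_k(0)-\Phi(0)\le\norm{\nabla\widetilde V_k(0)}^2\le\Delta$.
\end{proof}

For a full vector $c=(c_1,\dots,c_{k+1})$, define the error of follower $j$ and the weighted total error by
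\[
 D_j(c)=s_j\bigl(P_{j-1}(c_j,c_{>j})-P_j(c_{>j})\bigr),\qquad W_j(c)=\sum_{i=1}^jM_iD_i(c).
\]
Each $D_j$ is nonnegative, has a $2$-Lipschitz gradient, and depends only on $(c_j,c_{>j})$. Consequently,
\begin{equation}\label{eq:self}
 \norm{\nabla D_j}^2\le4D_j,\qquad D_j(c')\le2D_j(c)+2\norm{c'-c}^2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Here $X\lesssim Y$ means $X\le C\log^C(2\kappa)\,Y$ for a constant $C$ that depends only on $k$.

\subsection{A nested gradient estimator}
The estimator accesses $f$ through \emph{requests}. A request of order $n\in\mathbb N$ at $z$ returns an estimate of $\nabla f(z)$ with mean squared error at most $\eta^2+\zeta^2/n$. The estimate may be biased. It is drawn afresh from a law that depends only on $(z,n)$.

Fix an integer $J$ and a full reference vector $\bar c$. For a vector $u$ of blocks above $j$, the procedure $\mathrm{Solve}_j(u,n)$ returns an estimate $\hat g$ of $\nabla P_j(u)$ and a full vector $\hat c$ with $\hat c_{>j}=u$. It does not use $\eta$ or $\zeta$.

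\paragraph{Level $0$.}
Start from $w=u$. Repeat $J$ times the update $w\leftarrow u-\Theta\Lambda^{-1}\widehat G$, where $\widehat G$ answers a request of order $n$ at $\Lambda^{-1}w$. Return $\hat g=\Theta(u-w)$ and $\hat c=u$.

\paragraph{Level $j\ge1$.}
Let $\tau=\kappa_j^{-1/2}$, $N=\lceil4J/\tau\rceil$ and $r=\lceil\log_2(1/\tau)\rceil$. Starting from $v_0=v_0'=\bar c_j$, take $N$ accelerated steps
\[
 \bar v_i=\frac{v_i+\tau v_i'}{1+\tau},\qquad v_{i+1}=\bar v_i-g_i,\qquad v_{i+1}'=(1-\tau)v_i'+\tau\bar v_i-g_i/\tau .
\]
To form $g_i$, let $Y(n')$ denote $s_j$ times block $j$ of the gradient returned by a fresh call $\mathrm{Solve}_{j-1}((\bar v_i,u),n')$. For each $l=1,\dots,r$, with probability $2^{-l}$ set
\[
 g_i=Y(n)+2^l\bigl(Y(2^ln)-Y(2^{l-1}n)\bigr).
\]
With the remaining probability set $g_i=Y(n)$. After the last step, call $\mathrm{Solve}_{j-1}((v_N,u),n)$. Return its vector $\hat c$ and the blocks above $j$ of its gradient.

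\medskip
The guarantee is stated in terms of
\begin{gather*}
 R_j(u)=\norm{\nabla P_0(\bar c)}^2+W_j(\bar c)+M_j\norm{u-\bar c_{>j}}^2,\\
 \omega_j=M_j\eta^2+\sqrt{M_j}\,\zeta^2/n,\qquad Z_j=R_j(u)+M_j\omega_j .
\end{gather*}

\begin{lemma}\label{lem:solve}
Let $J\ge C\log(2\kappa)$ for a sufficiently large $C$ depending on $k$. Let $(z_\iota,n_\iota)$ range over the requests made by $\mathrm{Solve}_j(u,n)$. Then
\begin{enumerate}
\item $\E\bigl[\norm{\hat g-\nabla P_j(u)}^2+W_j(\hat c)/M_j\bigr]\lesssim\omega_j+2^{-J}M_jR_j(u)$;
\item $\E\norm{\hat c-\bar c}^2\lesssim Z_j$;
\item $\E\sum_\iota n_\iota\lesssim J^{j+1}\sqrt{M_j}\,n$ and $\E\sum_\iota n_\iota\norm{\Lambda z_\iota-\bar c}^2\lesssim J^{j+1}\sqrt{M_j}\,nZ_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Level $0$.} Since $\Lambda^2\succeq2I$, the map $w\mapsto u-\Theta\nabla\widetilde V_0(w)$ is a $\frac12$-contraction. Its fixed point $w^*$ satisfies $\Theta(u-w^*)=\nabla P_0(u)$. After $i$ updates, Minkowski's inequality gives
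\[
 (\E\norm{w-w^*}^2)^{1/2}\le2^{-i}\norm{\nabla P_0(u)}+2\sqrt{\omega_0}.
\]
Together with $\norm{\nabla P_0(u)}^2\le2R_0(u)$, this proves (a)--(c).

\medskip\noindent\textit{The potential at level $j$.}
Assume the lemma for $j-1$. By Proposition~\ref{prop:balance}, $\varphi(v)=D_j(v,u)$ is $1$-smooth and $\tau^2$-strongly convex, with minimum $0$ at a point $v^*$. We use the standard potential \citep{bansal}
\[
 \Psi_i=\varphi(v_i)+\tfrac{\tau^2}2\norm{v_i'-v^*}^2 .
\]
Let $\Psi^+$ be its value after a step with the exact gradient $g=\nabla\varphi(\bar v_i)$. Use $\varphi(\bar v_i-g)\le\varphi(\bar v_i)-\norm g^2/2$, expand the square, and substitute $\tau(v_i'-\bar v_i)=\bar v_i-v_i$. This gives
\begin{align*}
 \Psi^+\le{}&(1-\tau)\Bigl[\varphi(\bar v_i)+\ip g{v_i-\bar v_i}+\tfrac{\tau^2}2\norm{v_i'-v^*}^2\Bigr]\\
 &+\tau\Bigl[\varphi(\bar v_i)+\ip g{v^*-\bar v_i}+\tfrac{\tau^2}2\norm{\bar v_i-v^*}^2\Bigr]\le(1-\tau)\Psi_i .
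\end{align*}
The error $e_i=g_i-g$ shifts both $v_{i+1}$ and $\tau v_{i+1}'$ by $-e_i$. By smoothness, $\Psi_{i+1}\le\Psi^+-\ip b{e_i}+\norm{e_i}^2$, where $b$ is determined before step $i$ and $\norm b^2\le4\Psi^+$. Let $\E_i$ denote expectation given the earlier steps. Young's inequality yields
\begin{equation}\label{eq:pot}
 \E_i\Psi_{i+1}\le(1-\tau/2)\Psi_i+\frac2\tau\norm{\E_ie_i}^2+\E_i\norm{e_i}^2 .
\end{equation}

By \eqref{eq:self}, $M_j\Psi_0\le2M_j\varphi(\bar c_j)\le4R_j(u)$. The points $v_i$, $v_i'$ and $\bar v_i$ lie within $\sqrt{2\kappa_j\Psi_i}$ of $v^*$. Hence, for $v\in\{v_i,\bar v_i\}$,
\begin{equation}\label{eq:R}
 R_{j-1}(v,u)\le R_j(u)+M_{j-1}\norm{v-\bar c_j}^2\lesssim R_j(u)+M_j\Psi_i .
\end{equation}

\medskip\noindent\textit{Bias and variance.}
By induction, the mean squared error of $Y(n')$ is $\lesssim\rho_i+\nu/n'$, where
\[
 \rho_i=M_{j-1}\eta^2+2^{-J}M_{j-1}R_{j-1}(\bar v_i,u),\qquad\nu=\sqrt{M_{j-1}}\,\zeta^2 .
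\]
The mean of $g_i$ telescopes to the mean of $Y(2^rn)$. Therefore
\[
 \norm{\E_ie_i}^2\lesssim\rho_i+\frac{\tau\nu}n,\qquad
 \E_i\norm{e_i}^2\lesssim\sum_{l=0}^r2^l\Bigl(\rho_i+\frac\nu{2^ln}\Bigr)\lesssim\frac{\rho_i}\tau+\frac\nu n .
\]
By \eqref{eq:R} and $M_{j-1}=\tau^2M_j$, the last two terms of \eqref{eq:pot} are
\[
 \lesssim\tau\bigl(\omega_j+2^{-J}M_jR_j(u)+2^{-J}M_j^2\Psi_i\bigr).
\]
Since $M_j$ is a fixed power of $8\kappa$, the hypothesis on $J$ gives $2^{-J}M_j^2\le1$ and makes the term containing $\Psi_i$, with its hidden factor, at most $\tau\Psi_i/4$. Solving the recursion gives
\begin{equation}\label{eq:Psi}
 \E\Psi_i\lesssim e^{-\tau i/4}\Psi_0+\omega_j+2^{-J}M_jR_j(u).
\end{equation}
In particular $M_j\E\Psi_i\lesssim Z_j$. By \eqref{eq:R}, $\E R_{j-1}\lesssim Z_j$ at each point where level $j-1$ is called.

\medskip\noindent\textit{Conclusion.}
By \eqref{eq:Psi}, $\E\varphi(v_N)\lesssim\omega_j+2^{-J}M_jR_j(u)$. By induction, the left side of (a) for the final call is
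\[
 \lesssim\omega_{j-1}+2^{-J}M_{j-1}Z_j\lesssim\omega_j+2^{-J}M_jR_j(u).
\]
Now \eqref{eq:self} gives $\norm{\nabla_uP_{j-1}(v_N,u)-\nabla P_j(u)}^2\le4\varphi(v_N)$. Also $W_j(\hat c)/M_j\le W_{j-1}(\hat c)/M_{j-1}+\varphi(v_N)$. This proves (a). Part (b) follows from (b) for the final call.

For (c), calls are made at $N+1\lesssim J\sqrt{\kappa_j}$ points. At each point their orders are at least $n$, are independent of the point, and have expected sum at most $(1+2r)n\lesssim n$. Summing (c) for level $j-1$ over these calls proves (c) for level $j$.
\end{proof}

\subsection{The outer loop}
In this subsection and the next, $m$ and $M$ stand for $m_k$ and $M_k$, which changes only constants. Set
\[
 \delta=\frac\eps{12\sqrt m},\qquad T=\lceil\Delta/\delta^2\rceil,\qquad J=\lceil C\log(2\kappa T)\rceil,
\]
with $C$ sufficiently large. A \emph{plain} request of order $n$ averages $n$ independent oracle calls. It has $\eta=0$ and $\zeta=\sigma$.

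\paragraph{Initialization.}
By \eqref{eq:envgrad}, $\norm{\nabla P_0(0)}\le\norm{\nabla\widetilde V_0(0)}+\frac12\norm{\nabla P_0(0)}$. So \eqref{eq:class} gives $\norm{\nabla P_0(0)}^2\le4\Delta$. Strong convexity and \eqref{eq:self} give
\[
 D_j(0)\le\tfrac12\kappa_j\norm{\nabla P_{j-1}(0)}^2,\qquad\norm{\nabla P_j(0)}^2\le2\norm{\nabla P_{j-1}(0)}^2+8D_j(0).
\]
Thus $D_j(0)=O(M_j\Delta)$, and $R_k(0)=O(M^2T\delta^2)$ for the reference $\bar c=0$. Run $\mathrm{Solve}_k(0,n)$ with this reference, plain requests and a suitable $n\lesssim1+\sqrt M\sigma^2/\delta^2$. By Lemma~\ref{lem:solve}, it returns a vector $c^0$ with $\E W_k(c^0)\le M\delta^2$, at expected cost $\Ot(\sqrt M+M\sigma^2/\delta^2)$.

\paragraph{Descent.}
Put $u_{-1}=u_0=0$. For $i=0,\dots,T-1$, let $(\hat g_i,c^{i+1})$ be the output of $\mathrm{Solve}_k(u_i,n)$ with reference $c^i$, and set $u_{i+1}=u_i-\hat g_i$. Write $R^i$, $\omega^i$ and $Z^i$ for the values of $R_k(u_i)$, $\omega_k$ and $Z_k$ in this call. Appendix~\ref{app:cost} chooses $n$ and implements the requests so that
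\begin{equation}\label{eq:omega}
 \E\,\omega^i\le\delta^2/\chi ,
\end{equation}
where $\chi\ge1$ is at least twice the hidden factor in Lemma~\ref{lem:solve}(a), and $\chi\lesssim1$. We claim that
\begin{equation}\label{eq:acc}
 \E\bigl[\norm{\hat g_i-\nabla P_k(u_i)}^2+W_k(c^{i+1})/M\bigr]\le\delta^2\qquad(0\le i<T).
\end{equation}

Assume \eqref{eq:acc} for all steps before $i$. Smoothness gives
\[
 P_k(u_{l+1})\le P_k(u_l)-\tfrac12\norm{\nabla P_k(u_l)}^2+\tfrac12\norm{\hat g_l-\nabla P_k(u_l)}^2 .
\]
With $\gap(P_k)\le2\Delta\le2T\delta^2$, this yields
\begin{equation}\label{eq:descent}
 \sum_{l<i}\E\norm{\nabla P_k(u_l)}^2\le5T\delta^2,\qquad\sum_{l<i}\E\norm{\hat g_l}^2\le12T\delta^2 .
\end{equation}
The leader block of $c^l$ is $u_{l-1}$, and $P_0=P_k+\sum_js_jD_j$. So \eqref{eq:self} gives
\[
 R^l\lesssim\norm{\nabla P_k(u_{l-1})}^2+W_k(c^l)+M\norm{u_l-u_{l-1}}^2 .
\]
Using $\norm{\nabla P_k(0)}^2\le4\Delta$ for $l=0$, we obtain $\sum_{l\le i}\E R^l\lesssim MT\delta^2$. Now apply Lemma~\ref{lem:solve}(a) conditionally on the history before the call. By \eqref{eq:omega} and the choice of $J$, each of its two terms contributes at most $\delta^2/2$ in expectation. This proves \eqref{eq:acc}.

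Consequently \eqref{eq:descent} holds with $i=T$, and
\begin{equation}\label{eq:Z}
 \sum_{i<T}\E Z^i\lesssim MT\delta^2 .
\end{equation}

\paragraph{Output.}
Draw $i$ uniformly from $\{0,\dots,T-1\}$. Call $\mathrm{Solve}_k(u_i,n')$ with reference $c^i$ and plain requests. For a suitable $n'\lesssim1+M^{5/2}\sigma^2/\delta^2$, its gradient $\hat g$ has mean squared error at most $\delta^2/M^2$. The expected cost is $\Ot(\sqrt M+M^3\sigma^2/\delta^2)$. Return
\[
 \hat x=(u_i-\theta_{k+1}\hat g)/\sqrt{2m}.
\]
If $\hat g$ were exact, \eqref{eq:envgrad} would give $\nabla\Phi(\hat x)=\sqrt{2m}\,\nabla P_k(u_i)$. Lemma~\ref{lem:curv} gives $\Lip(\nabla\Phi)\le M$. Hence
\begin{equation}\label{eq:final}
 \E\norm{\nabla\Phi(\hat x)}^2\le4m\cdot5\delta^2+2\delta^2\le22m\delta^2<\eps^2/6 .
\end{equation}

\subsection{Oracle costs}\label{app:cost}
\paragraph{Bounded variance.}
Use plain requests and $n=1+\lfloor\chi\sqrt M\sigma^2/\delta^2\rfloor$. Then \eqref{eq:omega} holds. By Lemma~\ref{lem:solve}(c), the descent steps have expected total cost
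\begin{equation}\label{eq:costbv}
 \Ot\bigl(T(\sqrt M+M\sigma^2/\delta^2)\bigr).
\end{equation}

\paragraph{Averaged smoothness.}
If $\sigma\le\delta\sqrt M$, use the BV method. Otherwise put
\[
 \delta_0^2=\frac{\delta^2}{4\chi M},\qquad S=\Bigl\lceil\frac\sigma{\delta\sqrt M}\Bigr\rceil,\qquad\zeta^2=M\delta^2,\qquad n=\lceil2\chi M^{3/2}\rceil .
\]
We maintain an estimate $\bar G_i$ of $\nabla f$ at the anchor $z^i=\Lambda^{-1}c^i$. When $S$ divides $i$, it is the average of $\lceil\sigma^2/\delta_0^2\rceil$ fresh calls. Otherwise it is $\bar G_{i-1}$ plus the average of $1+\lfloor S\norm{z^i-z^{i-1}}^2/\delta_0^2\rfloor$ fresh differences $G(z^i;\xi)-G(z^{i-1};\xi)$. Between restarts, the increments of the error are martingale differences with second moment at most $\delta_0^2/S$. So $\eta_i:=\norm{\bar G_i-\nabla f(z^i)}$ satisfies $\E\eta_i^2\le2\delta_0^2$.

During step $i$, answer a request of order $n'$ at $z$ by $\bar G_i$ plus the average of
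\[
 n'\bigl(1+\lfloor\norm{z-z^i}^2/\zeta^2\rfloor\bigr)
\]
fresh differences $G(z;\xi)-G(z^i;\xi)$. Conditionally on the history through $\bar G_i$, these are valid requests with parameters $\eta_i$ and $\zeta$. We have $\E\omega^i\le2M\delta_0^2+M^{3/2}\delta^2/n\le\delta^2/\chi$, which is \eqref{eq:omega}.

Since $\norm{\Lambda^{-1}}\le1$, Lemma~\ref{lem:solve}(c) and \eqref{eq:Z} bound the expected cost of all requests by
\[
 \Ot\Bigl(\sqrt M\,n\sum_{i<T}(1+\E Z^i/\zeta^2)\Bigr)=\Ot(TM^2).
\]
Lemma~\ref{lem:solve}(b) and \eqref{eq:Z} give $\sum_{i<T}\E\norm{z^{i+1}-z^i}^2\lesssim MT\delta^2$. The anchor estimates therefore cost $\Ot((1+T/S)M\sigma^2/\delta^2+STM^2)$ in expectation. As $\sigma>\delta\sqrt M$, the total is
\begin{equation}\label{eq:costas}
 \Ot\bigl(TM^{3/2}\sigma/\delta+M\sigma^2/\delta^2\bigr).
\end{equation}
The threshold $\sigma=\delta\sqrt M$ selects the smaller of $M\sigma^2/\delta^2$ and $M^{3/2}\sigma/\delta$, and this minimum is of order $S_{\rm AS}$.

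\paragraph{Completion of the proof.}
Add the costs of initialization and output to \eqref{eq:costbv} or \eqref{eq:costas}. Substituting $\delta\asymp\eps/\sqrt m$ and $T\asymp m\Delta/\eps^2$ gives the bounds of Theorem~\ref{thm:upper} for the expected number of calls. Stop the method and return $0$ if it would exceed six times this bound. By Markov's inequality and \eqref{eq:final}, the failure probability is at most $1/6+1/6$. Every query and the output are formed from earlier responses by addition and blockwise scalar multiplication. The method is therefore zero-respecting. \qed

\end{document}
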